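# Following a Safe Policy Path One Agent at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Agent Constrained Policy Optimisation (MACPO) updates agents in turn, and its analysis aims to keep the joint policy safe after each turn. It does so by bounding the sum of the agents' KL divergences. With a constant budget, $n$ agents then need $\Omega(\sqrt n)$ iterations to move a constant distance each. We determine how far this rate can be improved.

Consider a finite discounted game with at most $n$ costs, and a given path of joint policies that is safe with a margin and has log-probabilities of bounded speed. Fix the path length, a sufficiently small margin and a discount $\gamma\ge1/2$. In the worst case, the number of iterations needed to reach the end of the path through safe single-agent updates is $\Theta(\sqrt n)$ if the update orders are prescribed. With free orders, it is $\Theta(n^{1/4})$ for memoryless policies with local observations, and $\Theta(\sqrt{\log n})$ when all agents see the state. The last two rates are attained with high probability by uniformly random orders, using no knowledge of the game beyond the path. Their lower bounds need only one cost, and hold for arbitrary orders and intermediate policies chosen with full knowledge of the game.

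## 1. Introduction

Trust region methods control the effect of a policy update by keeping it small (Schulman et al., 2015; Achiam et al., 2017). In cooperative multi-agent reinforcement learning (MARL), they are often applied to one agent at a time (Kuba et al., 2022). Gu et al. (2021) use this scheme for safe MARL. Each iteration of their safe policy iteration draws a random permutation and updates the agents in that order. Their safety argument treats every *hybrid* policy, in which some agents have been updated and the others have not.

Hybrids need not be executed if the whole team can switch policies at once. They are executed when robots are updated one by one in service, or when each agent collects data after its predecessors have changed. The price of protecting them grows with the team. If the agents' KL divergences sum to at most $B$, Pinsker's inequality lets the average agent move only $\sqrt{B/(2n)}$ in total variation per iteration. A budget of this kind makes no use of the random permutation.

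The goal of this paper is to find the true price. To separate it from the difficulty of finding good policies, we suppose that a safe path is given, and count the iterations needed to get to its end safely. For fixed discount $\gamma\ge1/2$, path length and small margin, and at most $n$ costs, the worst-case answers are as follows.

| Update orders | Observations | Iterations |
|---|---|---|
| Prescribed in advance | Global or local | $\Theta(\sqrt n)$ |
| Free | Local, memoryless policies | $\Theta(n^{1/4})$ |
| Free | Global state | $\Theta(\sqrt{\log n})$ |

The second row shows that the random permutation is worth a factor of $n^{1/4}$, and that no cleverer order is worth more. It covers the memoryless actors of practical MACPO. For large $n$, we also determine the dependence on the horizon and the margin in this row.

The third row is the model in which Gu et al. develop their theory. Here the plain random permutation still needs $n^{1/4}$ iterations, because the environment can notice that the same agents are ahead at two different time steps. We remove this signal by colouring the states at random and giving each agent one policy per colour.

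Our upper bounds follow a path and do not find one. They keep every hybrid safe. Along an improving path, the return is exactly monotone at every second iteration, and within the margin of the path's return in between.

## 2. Related Work

Kuba et al. (2022) introduced sequential multi-agent trust region learning, and Gu et al. (2021) added constraints. Wang et al. (2023) bound the effect of each agent's update through the summed total variation distances of its predecessors, and propose a semi-greedy order. Xie et al. (2026) give trust region bounds along the intermediate policies of language-model teams. These bounds hold for every order. By Theorem 5.1(a), no safety guarantee that holds for every order can beat $\sqrt n$ iterations.

We do not use the surrogate cost bound of Gu et al., which fails as stated. If agent 1's cost is decided by agent 2's first action alone, agent 1's own cost advantage is identically zero, and the bound would say that this cost can never rise. The bound is valid with the joint-action advantage, and still contains the sum of divergences.

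Alatur et al. (2023) and Jordan and Kamgarpour (2025) reach approximate constrained Nash equilibria through feasible iterates. Chen et al. (2024) study the hardness of constrained cooperative MARL. These works concern the final policy. Sun and Ye (2021) separate cyclic from random coordinate descent on convex quadratics. We know of no earlier tight bounds for following a given safe path.

Several of our tools are borrowed:

- Lemma 4.2 is a standard strong data processing inequality. It combines contraction under bounded likelihood ratios (Duchi et al., 2013) with tensorisation (Ahlswede and Gács, 1976; Raginsky, 2016). Its use along an interaction is familiar from distributed estimation (Braverman et al., 2016).
- We derive concentration from it by the argument of Marton (1986).
- With one colour, our update is a randomised Euler step (Stengle, 1990; Shen and Lee, 2019).
- The colouring is in the spirit of Alon et al. (1995).
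- The exponent $1/4$ is the one that governs identity testing of product distributions (Canonne et al., 2017).

## 3. Problem Formulation

We consider a constrained Markov game with $n$ agents, finite state and action spaces, initial distribution $\rho^0$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The reward $C_0$ and the costs $C_1,\dots,C_m$, with $m\ge1$, map states and joint actions to $[0,1]$. We normalise the totals:

$$J_j(\boldsymbol\pi)=(1-\gamma)\,\mathbb E_{\boldsymbol\pi}\sum_{\tau\ge0}\gamma^\tau C_j(s_\tau,\mathbf a_\tau).$$

A joint policy is **feasible** if $J_j(\boldsymbol\pi)\le c_j$ for $j=1,\dots,m$.

Policies are stationary, and the agents sample their actions independently. The policy $\pi^i(\cdot|s)$ depends on $s$ only through an observation $o^i(s)$. The game is *fully observed* if $o^i(s)=s$ for all $i$.

**Definition 3.1.** A *schedule* with $K$ iterations starts from a joint policy. In each iteration the agents are put in some order, and each in turn replaces its policy by any policy, possibly the same one. The resulting $Kn+1$ joint policies are its *hybrids*. The schedule is *safe* if all of them are feasible.

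**Definition 3.2.** A *path* of length $\ell\ge1$ is a continuous, piecewise $C^1$ family of joint policies $(\boldsymbol\pi_t)_{0\le t\le\ell}$ such that

$$|\dot\pi^i_t(a|s)|\le\pi^i_t(a|s)\qquad\text{for all }i,s,a.\tag{1}$$

It has *margin* $\varepsilon$ if $J_j(\boldsymbol\pi_t)\le c_j-\varepsilon$ for all $t$ and $j\ge1$. It is *improving* if $J_0(\boldsymbol\pi_t)$ is nondecreasing.

For example, softmax policies satisfy (1) if each logit moves at speed at most $1/2$. The condition applies to each agent separately, so the whole team may move at once.

**Definition 3.3.** A schedule *$\varepsilon$-tracks* a path if it goes from $\boldsymbol\pi_0$ to $\boldsymbol\pi_\ell$, and its hybrids $\hat{\boldsymbol\pi}_r$ can be assigned nondecreasing times $t_r$ such that

$$|J_j(\hat{\boldsymbol\pi}_r)-J_j(\boldsymbol\pi_{t_r})|\le\varepsilon\qquad\text{for all }r\text{ and }j=0,\dots,m.$$

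A schedule that $\varepsilon$-tracks a path of margin $\varepsilon$ is safe. Throughout, $D(\cdot\|\cdot)$ is the KL divergence, logarithms are natural, and $O(\cdot)$ in theorem statements hides only absolute constants.

## 4. Safe Sequential Updates in Random Order

We first present the algorithm and the identity on which it rests. We then analyse it with one colour and with many.

### 4.1. The Update Scheme

---

**Algorithm 1: Random-Order Path Following**

**Input:** a path, an even number $K$, and a number of colours $L$. Use $L=1$ unless the game is fully observed. Put $h=2\ell/K$.

1. Give each state an independent uniform colour $\chi(s)\in\{1,\dots,L\}$, shared by all agents. An agent holding a tuple of policies $(q_1,\dots,q_L)$ plays $q_{\chi(s)}(\cdot|s)$. Initially, agent $i$ holds $L$ copies of $\pi^i_0$.
2. For $t_0=0,h,\dots,\ell-h$, perform two iterations.

   **Advance.** Draw independent uniform $U_i\in[0,1]$. In increasing order of $U_i$, agent $i$ sets $t=t_0+U_ih$. It privately draws a uniform colour $l$ and independent uniform signs $\sigma_b$, and adopts

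   $$q_b=\pi^i_{t_0}+\sigma_bL(\pi^i_t-\pi^i_{t_0})\quad(b\ne l),\qquad q_l=\pi^i_{t_0}+Lh\,\dot\pi^i_t\prod_{b\ne l}\Big(1+\frac{\sigma_b}L\Big).\tag{2}$$

   **Settle.** Draw fresh uniform $U'_i\in[0,1]$. In increasing order of $U_i'$, agent $i$ adopts $L$ copies of $\pi^i_{t_0+h}$.

---

Each iteration uses a uniformly random permutation. When $L=1$, the update (2) is the Euler step $\pi^i_{t_0}+h\dot\pi^i_t$. If the path is also a straight line, each agent simply switches from its old policy to its new one.

We say that an iteration is at *clock* $u\in[0,1]$ when exactly the agents whose uniform number is at most $u$ have moved. Let $X_i=(X_{i,1},\dots,X_{i,L})$ be the tuple that agent $i$ holds at that moment.

**Lemma 4.1.** *Suppose $4Lh\le\eta\le1/2$, and fix an iteration and a clock $u$. Put $t=t_0+uh$ in an advance iteration, and $t=t_0+h$ in a settle iteration. The $X_i$ are independent of each other and of $\chi$. Each $X_{i,b}$ is an admissible policy, with*

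$$|X_{i,b}(a|s)-\pi^i_{t_0}(a|s)|\le\eta\,\pi^i_{t_0}(a|s).\tag{3}$$

*For any distinct colours $b_1,\dots,b_k$, and any states and actions,*

$$\mathbb E\prod_{r=1}^kX_{i,b_r}(a_r|s_r)=\prod_{r=1}^k\pi^i_t(a_r|s_r).\tag{4}$$

See Appendix A for the proof. By (4), an agent that is sampled at most once in each colour looks exactly as if it were on the path. The next lemma, also proved there, limits what actions reveal about $X$.

**Lemma 4.2.** *Let $P$ be a product law for $X=(X_1,\dots,X_n)$. Given $X$, draw $Y_i\sim w_i(\cdot|X_i)$ independently. Suppose that $|w_i(y|x)-\bar w_i(y)|\le\eta\bar w_i(y)$ for some distributions $\bar w_i$ and some $\eta\le1/2$. Then every law $P'$ of $X$ satisfies*

$$D(P'_Y\|P_Y)\le4\eta^2D(P'\|P).\tag{5}$$

*If $f(X)=\mathbb E[\varphi(Y)|X]$ with $\varphi\in[0,1]$, then for $\alpha>0$,*

$$P\big(|f-\mathbb E_Pf|\ge\alpha\big)\le2e^{-\alpha^2/(2\eta^2)}.\tag{6}$$

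### 4.2. One Colour

Write $W=(\chi,X)$, and let $\boldsymbol\pi_W$ be the hybrid that it defines.

**Proposition 4.3.** *In the setting of Lemma 4.1 with $L=1$, for every $j$ and $\lambda>0$,*

$$\Pr\Big(|J_j(\boldsymbol\pi_W)-J_j(\boldsymbol\pi_t)|\ge\eta^2H\sqrt n+\eta\sqrt{2H\lambda}\Big)\le2e^{-\lambda}.$$

See Appendix B.1 for the proof. Each agent's divergence is at most $\eta^2$. A constant budget on the sum allows only $n\eta^2=O(1)$, whereas the proposition allows $\sqrt n\,\eta^2$ to be a constant.

### 4.3. Many Colours

The term $\eta^2H\sqrt n$ arises because a trajectory samples the same $X_i$ repeatedly. Colours remove it.

**Proposition 4.4.** *Let the game be fully observed and let $\varepsilon\in(0,1)$. Put*

$$\alpha=\frac\varepsilon{4H},\qquad T=\lceil H\log(1/\alpha)\rceil,\qquad L=\lceil eT^2/\alpha\rceil.$$

*Let $R\ge\log(2(m+1)/\alpha)$ be an integer, and put $\eta=\alpha/(4T\sqrt R)$. In the setting of Lemma 4.1,*

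$$\Pr\Big(\max_{0\le j\le m}|J_j(\boldsymbol\pi_W)-J_j(\boldsymbol\pi_t)|>\varepsilon\Big)\le2e^{-R}.$$

See Appendix B.2 for the proof. Neither $n$ nor the number of states appears. The difficulty is that a trajectory can learn about $X$ and steer towards a state where the hybrid behaves badly. We show that frequently visited states are too few to be exploited, and that a rarely visited state usually has a colour that the trajectory has not yet seen.

A union bound over the hybrids gives our first main result.

**Theorem 4.5.** *Take any game and any path of length $\ell$. Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log(e\,mn\ell H/(\varepsilon\delta))$.*

*(a) For any prescribed orders, some schedule with $\lceil\ell\sqrt{2nH}/\varepsilon\rceil$ iterations $\varepsilon$-tracks the path.*

*(b) With $L=1$, Algorithm 1 $\varepsilon$-tracks the path with probability at least $1-\delta$, for a suitable*

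$$K=O\Big(\ell\,n^{1/4}\sqrt{H/\varepsilon}+\ell\sqrt{H\Lambda}/\varepsilon\Big).$$

*(c) If the game is fully observed and $L$ is as in Proposition 4.4, the same holds for a suitable*

$$K=O\Big(\ell\,H^5\varepsilon^{-2}\log^3(4H/\varepsilon)\,\sqrt\Lambda\Big).$$

*In each case, the joint policy after every second iteration lies exactly on the path.*

See Appendix B.3 for the proof. We have not optimised the powers of $H$ and $\varepsilon$ in (c).

## 5. Lower Bounds

In all our examples, the agents have actions $\{0,1\}$, and the reward and costs depend only on the state. They therefore fit the local cost model of Gu et al. On the path, every agent plays 1 with probability $(1+t)/4$, for $t\in[0,2]$. This path satisfies (1), and is improving in each example.

Call a schedule *successful* if it starts at $\boldsymbol\pi_0$, is safe, and ends with return at least $\frac12(J_0(\boldsymbol\pi_0)+J_0(\boldsymbol\pi_2))$. It need not stay near the path, and it may be designed with full knowledge of the game.

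**Theorem 5.1.** *There are absolute constants $\kappa\in(0,1/6]$ and $n_0$ such that the following hold for all $n\ge n_0$ and $\gamma\in[1/2,1)$.*

*(a) For every prescribed sequence of orders, there is a fully observed game with at most $n$ costs and path margin $1/6$, in which every successful schedule using those orders has $K\ge\kappa\sqrt n$.*

*(b) For every $\varepsilon\in(0,\kappa]$, there is a game with one cost, constant observations and path margin $\varepsilon$, in which every successful schedule has $K\ge\kappa\,n^{1/4}\sqrt{H/\varepsilon}$.*

*(c) There is a fully observed game with one cost and path margin $1/6$, in which every successful schedule has $K\ge\kappa\sqrt{\log n}$.*

See Appendix C for the proof. In each game, the costs are alarms raised by statistical tests of whether all agents use the same policy. A team that moves together passes, while fast sequential progress forces some agents to run ahead of others.

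Theorems 4.5 and 5.1 give the table in Section 1. Their parts (b) match up to an absolute constant when $\ell=2$ and $\sqrt n\ge\Lambda/\varepsilon$. Moreover, Algorithm 1 with $L=1$ produces state-independent policies in the game of (b), even if the state is revealed. So the one-colour algorithm cannot attain the fully observed rate.

The proof of (c) forces only $O(\log n)$ agents to change often. With one cost per agent, the same lower bound holds for the average agent.

**Proposition 5.2.** *The constants can be chosen so that, for $n\ge n_0$ and $\gamma\in[1/2,1)$, there is a fully observed game with at most $n$ costs and path margin $1/6$ in which every successful schedule makes at least $\kappa n\sqrt{\log n}$ policy changes in total.*

## 6. Conclusion

We have determined, as a function of team size, the worst-case number of safe sequential iterations needed to follow a path of bounded speed and fixed margin. The $\sqrt n$ rate of a summed KL budget is optimal for prescribed orders. Random orders improve it to $n^{1/4}$, which is optimal for memoryless policies with local observations. With the global state, a random colouring improves it to $\sqrt{\log n}$, which is again optimal.

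It remains open to find the best dependence on the horizon and margin in the fully observed case, and to attain these rates while learning the path from samples.

## Appendix A. Proofs of Preliminary Results

**Proof of Lemma 4.1.** Independence holds by construction. We drop the index $i$.

By (1), for $t'\in[t_0,t_0+h]$ we have

$$|\pi_{t'}-\pi_{t_0}|\le2h\pi_{t_0},\qquad|\dot\pi_{t'}|\le e^h\pi_{t_0}.$$

The product in (2) lies in $[0,e]$, and $e^{1+h}\le4$ because $h\le1/8$. This proves (3). The perturbations in (2) sum to zero over actions and depend only on the agent's observation, so they define admissible policies.

Now condition on $t'=t_0+Uh$. For $b\ne l$, averaging over $\sigma_b$ gives

$$\mathbb Eq_b=\pi_{t_0},\qquad\mathbb E\big[(1+\sigma_b/L)\,q_b\big]=\pi_{t'}.$$

Expand the two terms of $q_l$ and average over $l$. By the product rule,

$$\mathbb E[q_1\otimes\dots\otimes q_L\mid t']=\pi_{t_0}^{\otimes L}+h\frac{d}{dt'}\pi_{t'}^{\otimes L}.$$

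At clock $u$ of an advance iteration, the expected tensor is therefore

$$(1-u)\pi_{t_0}^{\otimes L}+\frac1h\int_{t_0}^{t_0+uh}\Big(\pi_{t_0}^{\otimes L}+h\frac d{dt'}\pi_{t'}^{\otimes L}\Big)dt'=\pi_{t_0+uh}^{\otimes L}.$$

In a settle iteration, the old and new tuples both have expected tensor $\pi_{t_0+h}^{\otimes L}$, and the switching time is independent of them. Summing over the actions of the unused colours gives (4). ∎

**Proof of Lemma 4.2.** First take one coordinate, with input laws $\nu,\mu$ and output laws $\nu w,\mu w$. We have

$$|\nu w(y)-\mu w(y)|\le\eta\bar w(y)\|\nu-\mu\|_1,\qquad\mu w(y)\ge\bar w(y)/2.$$

Bounding KL by $\chi^2$ and using Pinsker's inequality gives

$$D(\nu w\|\mu w)\le2\eta^2\|\nu-\mu\|_1^2\le4\eta^2D(\nu\|\mu).$$

For $n$ coordinates, take expectations under $P'$:

$$\begin{aligned}D(P'_Y\|P_Y)&=\sum_i\mathbb ED(P'_{Y_i|Y_{<i}}\|P_{Y_i})\le4\eta^2\sum_i\mathbb ED(P'_{X_i|Y_{<i}}\|P_{X_i})\\&\le4\eta^2\sum_i\mathbb ED(P'_{X_i|X_{<i}}\|P_{X_i})=4\eta^2D(P'\|P).\end{aligned}$$

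The second inequality is convexity, since $Y_{<i}$ and $X_i$ are independent given $X_{<i}$.

For (6), suppose that $E=\{f\ge\mathbb E_Pf+\alpha\}$ has positive probability, and take $P'=P(\cdot|E)$. Then $D(P'\|P)=\log(1/P(E))$. Pinsker's inequality and (5) give $\alpha^2\le2\eta^2\log(1/P(E))$. The lower tail is identical. ∎

We also need a version of (5) for trajectories.

**Lemma A.1.** *In the setting of Lemma 4.1, fix $\chi$ and any initial state distribution, and let $P$ be the law of $X$. Draw $X$ and then run $\boldsymbol\pi_W$. Under $P$, the conditional law of $X$ given a history $\mathcal H_\tau=(s_0,\mathbf a_0,\dots,s_\tau)$ is a product. If $P_T$ and $P'_T$ are the laws of the first $T$ state–action pairs under $X\sim P$ and $X\sim P'$, then*

$$D(P'_T\|P_T)\le4T\eta^2D(P'\|P).\tag{7}$$

*Proof.* As a function of $X$, the likelihood of the history is proportional to $\prod_i\prod_{r<\tau}X_{i,\chi(s_r)}(a^i_r|s_r)$. Hence the posterior is a product. By (3), Lemma 4.2 applies to this posterior and the next joint action. The chain rule gives

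$$D(P'_T\|P_T)\le4\eta^2\sum_{\tau<T}\mathbb E_{P'}D(P'_{X|\mathcal H_\tau}\|P_{X|\mathcal H_\tau}).$$

The two joint laws of $(X,\mathcal H_\tau)$ have divergence $D(P'\|P)$. By the chain rule again, this bounds each summand. ∎

## Appendix B. Analysis of Algorithm 1

### B.1. Proof of Proposition 4.3

The total $J_j$ is the average of $\mathbb EC_j(s_{T-1},\mathbf a_{T-1})$ over $T\ge1$ with weights $(1-\gamma)\gamma^{T-1}$. Under these weights, $T$ has mean $H$.

*Fluctuation.* By (7), Pinsker's inequality and Jensen's inequality,

$$|\mathbb E_{P'}J_j(\boldsymbol\pi_W)-\mathbb E_PJ_j(\boldsymbol\pi_W)|\le\eta\sqrt{2H\,D(P'\|P)}.$$

Condition on each tail event, as in the proof of (6). It follows that $J_j(\boldsymbol\pi_W)$ deviates from its mean by $\eta\sqrt{2H\lambda}$ or more with probability at most $2e^{-\lambda}$.

*Bias.* At state $s_\tau$, the prior $P$ produces the action law $\boldsymbol\pi_t(\cdot|s_\tau)$, by (4). The true conditional action law is the one produced by the posterior. Apply (5) with this posterior as $P'$. The expected divergence of the true action law from $\boldsymbol\pi_t(\cdot|s_\tau)$ is at most $4\eta^2I(X;\mathcal H_\tau)$, where $I$ is mutual information.

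The mutual information is at most the expected divergence of the law of $\mathcal H_\tau$ given $X$ from its law under $\boldsymbol\pi_{t_0}$. By (3), this is at most $\tau n\eta^2$.

Summing over $\tau<T$, the divergence of $P_T$ from the trajectory law of $\boldsymbol\pi_t$ is at most $2n\eta^4T^2$. Their total variation distance is thus at most $\eta^2T\sqrt n$. Averaging over $T$ bounds the bias by $\eta^2H\sqrt n$. ∎

### B.2. Proof of Proposition 4.4

Let $Q_j,V_j\in[0,1]$ be the normalised value functions of $\boldsymbol\pi_t$, and put

$$g_j(s)=\mathbb E_{\mathbf a\sim\boldsymbol\pi_W(\cdot|s)}Q_j(s,\mathbf a)-V_j(s).$$

A *run* consists of the first $T$ states under $\boldsymbol\pi_W$, started from $\rho^0$. Let $d_W(z)$ be the probability, given $W$, that a run visits $z$. Put $\theta=8T\eta^2$. We use three notions, all depending on $W$:

- A state $z$ is *bad* if $|g_j(z)|>\alpha$ for some $j$.
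- It is *heavy* if $d_W(z)\ge\theta$, and *light* otherwise.
- A run has a *clash* if some light state, when first visited, has the colour of an earlier state of that run.

We show that, for most $W$, a run is unlikely to visit a bad state.

**Step 1: paths with distinct colours.** Let $p_W$ be the state transition matrix of $\boldsymbol\pi_W$. Define

$$G_W(z)=\sum_{k<T}\ \sum_{z=z_0,z_1,\dots,z_k}\mathbf 1[z_k\text{ is bad}]\prod_{r=1}^kp_W(z_{r-1},z_r),$$

where the inner sum is over sequences with distinct colours. Clearly $G_W(z)\le T$.

Fix $\chi$, start a trajectory at $z$, and condition on a history whose states $z_0,\dots,z_k$ have distinct colours. The posterior of $X$ is a product by Lemma A.1. By (4), the posterior mean of $X_{i,\chi(z_k)}(\cdot|z_k)$ is exactly $\pi^i_t(\cdot|z_k)$. Hence $g_j(z_k)$ has posterior mean zero.

By (6), the posterior probability that $z_k$ is bad is at most

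$$\beta=2(m+1)e^{-\alpha^2/(2\eta^2)}=2(m+1)e^{-8T^2R}<1.$$

Therefore $\mathbb E[G_W(z)|\chi]\le T\beta$ and $\mathbb E[G_W(z)^2|\chi]\le T^2\beta$.

**Step 2: heavy states.** Keep $\chi$ fixed, and put $\bar d(z)=\mathbb E[d_W(z)|\chi]$. Then $\sum_z\bar d(z)\le T$. We claim that

$$\Pr(z\text{ is heavy}\mid\chi)\le(e\bar d(z)/\theta)^2.\tag{8}$$

We may assume that the left side, $p$, is positive and that $e\bar d(z)<\theta$. Let $P'$ be $P$ conditioned on $z$ being heavy. Under $P'$, a run visits $z$ with probability at least $\theta$. The divergence of Bernoulli$(x)$ from Bernoulli$(y)$ is at least $x\log(x/(ey))$. So (7) gives

$$\theta\log\frac\theta{e\bar d(z)}\le4T\eta^2\log\frac1p=\frac\theta2\log\frac1p,$$

which is (8).

Now define

$$\Gamma(W)=2^T\sum_z\big(\rho^0(z)+\mathbf 1[z\text{ is heavy}]\big)G_W(z).$$

Step 1, inequality (8) and Cauchy–Schwarz give

$$\mathbb E\Gamma\le2^T\Big(T\beta+\frac{eT^2\sqrt\beta}\theta\Big)\le2^TT\eta^{-2}\sqrt\beta.$$

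We have $T\ge2$ and $R\ge3$. Hence $2^TT^3\le e^{T^2}$ and $16R\le e^{2R}$. The choice of $R$ also gives $\alpha^{-3}\sqrt{2(m+1)}\le e^{3R}$. By Markov's inequality,

$$\Pr(\Gamma>\alpha)\le16R\,2^TT^3\alpha^{-3}\sqrt{2(m+1)}\,e^{-4T^2R}\le e^{5R+T^2-4T^2R}\le e^{-R}.\tag{9}$$

**Step 3: clashes.** Let $\operatorname{cl}(W)$ be the probability of a clash given $W$. Draw $W$, and then draw $R$ conditionally independent runs in succession. Let $E_r$ be the event that run $r$ enters a state never before seen in any run, whose colour equals that of an earlier state of run $r$.

Reveal $X$ at the start, and reveal each colour only when its state is first entered. Each new colour is uniform and independent of the past. Thus

$$\Pr(E_1\cap\dots\cap E_R)\le\big(T^2/(2L)\big)^R\le\big(\alpha/(2e)\big)^R.$$

On the other hand, condition on $W$ and on the runs before $r$. A clash in run $r$ implies $E_r$, unless run $r$ visits a light state seen in an earlier run. This exception has probability at most $RT\theta=\alpha^2/2\le\alpha/2$. So whenever $\operatorname{cl}(W)>\alpha$,

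$$\Pr(E_1\cap\dots\cap E_R\mid W)\ge(\alpha/2)^R.$$

Comparing the two bounds gives

$$\Pr(\operatorname{cl}(W)>\alpha)\le e^{-R}.\tag{10}$$

**Step 4: runs without a clash.** Fix $W$, and suppose that a run has no clash and visits a bad state. Start at that state and repeat the following. If the current state is heavy or equals $s_0$, stop. Otherwise move to the state occupied just before its first visit. First-visit times strictly decrease, so the procedure ends.

Read forwards, it gives states $z_0,\dots,z_k$. Here $z_0$ is heavy or equals $s_0$, the states $z_1,\dots,z_k$ are light, and $z_k$ is bad. For $r\ge1$, the run moves from $z_{r-1}$ to $z_r$ at the first-visit time $\tau_r$ of $z_r$, and $\tau_1<\dots<\tau_k<T$. As there is no clash, $z_0,\dots,z_k$ have distinct colours.

For fixed states and times, the Markov property bounds the probability of these transitions by $\prod_rp_W(z_{r-1},z_r)$. Requiring also $s_0=z_0$ multiplies this bound by $\rho^0(z_0)$. There are at most $2^T$ choices of times. Consequently,

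$$\Pr(\text{a run visits a bad state}\mid W)\le\operatorname{cl}(W)+\Gamma(W).$$

**Step 5: conclusion.** By (9) and (10), the last bound is at most $2\alpha$ with probability at least $1-2e^{-R}$. The performance difference identity (Kakade and Langford, 2002) states that

$$J_j(\boldsymbol\pi_W)-J_j(\boldsymbol\pi_t)=\sum_{\tau\ge0}\gamma^\tau\,\mathbb E_{\boldsymbol\pi_W}g_j(s_\tau).$$

Since $|g_j|\le1$, the terms with $\tau<T$ contribute at most $3H\alpha$ in absolute value. The others contribute at most $H\gamma^T\le H\alpha$. The total is at most $\varepsilon$, for every $j$. ∎

### B.3. Proof of Theorem 4.5

(a) Put $h=\ell/K\le1$. In each iteration, move every agent from $\pi^i_{t_0}$ to $\pi^i_{t_0+h}$. In each hybrid, every agent's probabilities are within a factor $1\pm2h$ of those of $\boldsymbol\pi_{t_0}$. The divergence of the first $T$ steps is therefore at most $4h^2nT$. Pinsker's inequality and averaging over $T$ bound the error by $h\sqrt{2nH}\le\varepsilon$.

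For (b) and (c), it suffices to show that at each fixed clock, some error exceeds $\varepsilon$ with probability at most

$$\delta'=\delta^2/(4K^2n^2).$$

To see this, divide $[0,1]$ into $M=\lceil Kn^2/\delta\rceil\le2Kn^2/\delta$ equal cells. Except with probability $Kn^2/(2M)\le\delta/2$, no two agents move in the same cell of any iteration. Every hybrid after the first is then in force at the right endpoint of some cell. A union bound over these endpoints costs $KM\delta'\le\delta/2$. The path times assigned by Lemma 4.1 are nondecreasing.

(b) For a large absolute constant $C$, let $K$ be the least even integer exceeding

$$C\ell\big(n^{1/4}\sqrt{H/\varepsilon}+\sqrt{H\Lambda}/\varepsilon\big).$$

Apply Proposition 4.3 with $\eta=8\ell/K$ and $\lambda=\log(2(m+1)/\delta')=O(\Lambda+\log C)$. The error is at most

$$64\varepsilon/C^2+8\varepsilon\sqrt{2\lambda/\Lambda}/C,$$

which is below $\varepsilon$ for large $C$.

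(c) Take $R=\lceil C\Lambda\rceil$ in Proposition 4.4, and let $K$ be the least even integer exceeding $8L\ell/\eta$. Then $4Lh\le\eta$, and $K=O(\ell T^3\alpha^{-2}\sqrt R)$ is as claimed. Also $\log K=O(\Lambda+\log C)$. For large $C$, both $R\ge\log(2(m+1)/\alpha)$ and $2e^{-R}\le\delta'$ hold. ∎

## Appendix C. Proofs of the Lower Bounds

Except in C.3, the game moves from a fixed initial state to an absorbing state that records the first joint action. That state emits the reward and one $0/1$ alarm per cost forever. Only the probabilities $p_i$ of playing 1 at the initial state matter.

Each cost is then $\gamma$ times the probability of its alarm, and we set every threshold to $\gamma/2$. In a feasible policy, each alarm has probability at most $1/2$. On the path, each will have probability at most $1/8$, which gives margin $3\gamma/8\ge1/6$.

Unless stated otherwise, the reward is the fraction $\bar a$ of agents that played 1 at the first step. A successful schedule therefore raises the mean $\bar p$ from $1/4$ to at least $1/2$. We assume that $8$ divides $n$, by letting the game ignore up to seven agents.

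### C.1. Two Auxiliary Lemmas

**Lemma C.1.** *Suppose that at most $Kn$ single-coordinate changes take $p\in[0,1]^n$ from $(1/4,\dots,1/4)$ to a vector with $\bar p\ge1/2$. Then at some moment there are two sets of $n/8$ agents such that every $p_i$ in one exceeds every $p_j$ in the other by at least $\Delta=1/(16K)$.*

*Proof.* Let $I(p)$ be the interval from the $(n/8)$-th smallest to the $(n/8)$-th largest coordinate. Suppose that its length is always below $\Delta$. Fewer than $n/4$ coordinates lie outside it.

If $p$ and $p'$ are at most $n/2$ changes apart, some unchanged coordinate lies in both $I(p)$ and $I(p')$. So the upper endpoint rises by less than $\Delta$ over $n/2$ changes, and by less than $2K\Delta=1/8$ in total. It starts at $1/4$ and must end at or above $\bar p-1/8\ge3/8$. This is a contradiction. ∎

Let $\operatorname{sgn}^*$ denote the sign, with each zero replaced by an independent uniform sign.

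**Lemma C.2.** *If $\xi_1,\dots,\xi_N$ are independent signs with nonnegative means, then*

$$\mathbb E\operatorname{sgn}^*\sum_i\xi_i\ge\frac1{16}\min\Big(1,\frac{\sum_i\mathbb E\xi_i}{\sqrt N}\Big).$$

*Proof.* Generate $\xi_i$ by forcing it to be $+1$ with probability $\mathbb E\xi_i$, and drawing it uniformly otherwise. Let $F$ be the number of forced signs and $S$ the sum of the others. Given $F$, the expected sign is $\Pr(-F<S\le F)$, by symmetry.

At least $3/4$ of the mass of $S$ lies on the at most $3\sqrt N$ integers of its parity in $[-2\sqrt N,2\sqrt N]$. These masses decrease with distance from zero. For $F\ge1$, the interval $[-F,F]$ contains at least $F$ integers of this parity. Hence

$$\Pr(-F<S\le F)\ge\tfrac12\Pr(|S|\le F)\ge\tfrac18\min(1,F/\sqrt N).$$

The outer inequality also holds for $F=0$.

Put $\lambda=\mathbb EF/\sqrt N$. Lowering the forcing probabilities only lowers this bound, so we may assume $\lambda\le1$. Then $\mathbb E(F^2/N)\le2\lambda$. Since $\min(1,x)\ge x-x^2/4$, we get $\mathbb E\min(1,F/\sqrt N)\ge\lambda/2$. ∎

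### C.2. Proof of Theorem 5.1(a)

For $r=1,\dots,n$, split the agents into the first and second halves of the $r$-th order. Alarm $r$ is raised if the fractions playing 1 in the two halves differ by at least $4/\sqrt n$.

This difference has variance at most $1/n$. By Chebyshev's inequality, the alarm has probability at most $1/16$ on the path. Likewise, feasibility forces the means of $p$ over the two halves to differ by less than $8/\sqrt n$.

In iteration $r\le n$, these two means pass through $(x,y)$, $(x',y)$ and $(x',y')$. All three pairs come from feasible policies, so $x'-x$ and $y'-y$ are below $16/\sqrt n$. Thus $\bar p$ rises by less than $16/\sqrt n$ in each of the first $n$ iterations, and $K\ge\sqrt n/64$. ∎

### C.3. Proof of Theorem 5.1(b)

Put $d=\lfloor H/2\rfloor$. Since $H\ge2$, we have $d\ge H/4$ and $\gamma^{2d}\ge\gamma^H\ge1/4$.

The initial state contains a uniformly random perfect matching of the agents. The state records $2d$ joint actions, and then becomes absorbing and emits the reward and the alarm. The observations are constant, so agent $i$ plays 1 with the same probability $p_i$ at every step.

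For each matched pair $e=\{i,j\}$ with $i<j$, the environment computes

$$\xi_{e,\tau}=\operatorname{sgn}^*(a^i_\tau-a^j_\tau),\qquad S_e=\operatorname{sgn}^*\sum_{\tau<d}\xi_{e,\tau},\qquad S_e'=\operatorname{sgn}^*\sum_{d\le\tau<2d}\xi_{e,\tau}.$$

It raises the alarm if $\operatorname{sgn}^*\sum_eS_eS'_e=+1$. On the path, the products are independent uniform signs, so the alarm has probability exactly $1/2$. The threshold $c_1=\gamma^{2d}/2+\varepsilon$ gives margin $\varepsilon$.

Take a successful schedule and the hybrid supplied by Lemma C.1. Given the matching, the products $S_eS_e'$ are independent, with means $(\mathbb ES_e)^2\ge0$. Also $\mathbb E\xi_{e,\tau}=p_i-p_j$. If $e$ joins the two sets of Lemma C.1, then Lemma C.2 and symmetry give

$$\mathbb ES_eS_e'\ge b:=\min(1,d\Delta^2)/256.$$

Let $N$ be the number of such pairs. Then $N\le n/8$ and $\mathbb EN=(n/8)^2/(n-1)\ge n/64$. Apply Lemma C.2 again, and use concavity of $\min(1,\cdot)$ on the range of $N$:

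$$\Pr(\text{alarm})-\frac12\ge\frac1{32}\,\mathbb E\min\Big(1,\frac{bN}{\sqrt n}\Big)\ge\frac1{256}\min\Big(1,\frac{b\sqrt n}8\Big)\ge c\min\Big(1,\frac{H\sqrt n}{K^2}\Big),$$

for an absolute $c>0$. Feasibility bounds the left side by $4\varepsilon$. If $\varepsilon<c/4$, it follows that $K^2\ge cH\sqrt n/(4\varepsilon)$. ∎

### C.4. Proof of Theorem 5.1(c)

Put $k=\lfloor\frac18\log_2n\rfloor$, $M=2^k$ and $\omega=n^{-1/4}$, so that $M\omega\le n^{-1/8}$. Call agents $1,\dots,k$ *probes*. Among the other agents, let $x$ be the mean of the $p_i$ and $\hat x$ the fraction playing 1. The reward is $\hat x$.

List the vectors of $\{\pm1/\sqrt k\}^k$ as $v_0,\dots,v_{M-1}$. Assign $v_{r\bmod M}$ to the *window* $[r\omega,(r+1)\omega)$. The single alarm is raised if

$$\langle v,\mathbf a^{1:k}-\hat x\mathbf 1\rangle\ge3,$$

where $v$ is the vector of the window containing $\hat x$.

For large $n$, Chebyshev's inequality gives $|\hat x-x|<\omega/4$ except with probability $8/\sqrt n\le1/16$. On this event, replacing $\hat x\mathbf 1$ by $x\mathbf 1$ changes the inner product by at most 1. The probes are independent of $\hat x$, and $\langle v,\mathbf a^{1:k}\rangle$ has variance at most $1/4$. Two facts follow:

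- On the path, the alarm has probability at most $1/8$.
- If $x$ is within $\omega/4$ of the centre of a window with vector $v$, feasibility forces $\langle v,p^{1:k}-x\mathbf 1\rangle<6$. Otherwise the alarm would have probability at least $7/8$.

Take a successful schedule. We may assume $K\le k$. For $y\in[1/4,1/2]$, let $f(y)\in[0,1]^k$ be the probe probabilities in the first hybrid with $x\ge y$. In that hybrid, $x\le y+2/n$. Each coordinate of $f$ is a step function with at most $K$ jumps.

Call $y$ *regular* if $[y,y+(M+1)\omega]$ lies in $[1/4,1/2]$ and $f$ is constant on it. The other points have measure at most $(Kk+1)(M+1)\omega$.

For regular $y$, this interval contains the centres of $M$ consecutive windows. One of these windows has a vector $v$ with

$$\langle v,f(y)-y\mathbf 1\rangle=\|f(y)-y\mathbf 1\|_1/\sqrt k.$$

Apply the second fact to the first hybrid that reaches its centre. This gives

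$$\|f(y)-y\mathbf 1\|_1\le6\sqrt k+k(M+2)\omega.$$

At the other points the norm is at most $k$. Hence, for large $n$,

$$\int_{1/4}^{1/2}\|f(y)-y\mathbf 1\|_1\,dy\le\tfrac32\sqrt k+O(k^3n^{-1/8})\le2\sqrt k.$$

On an interval of length $\lambda$, any constant approximates $y$ with $L^1$ error at least $\lambda^2/4$. Each coordinate of $f$ has at most $K+1$ pieces, of total length $1/4$. It therefore contributes at least $1/(64(K+1))$ to the integral. Thus $K+1\ge\sqrt k/128$, and $K\ge\sqrt k/256$ since $K\ge1$. ∎

### C.5. Proof of Proposition 5.2

Put $r=\lfloor\frac13\log n\rfloor$. Ignoring fewer than $8r^2$ agents, assume that $8r^2$ divides $n$. Divide the agents into $r^2$ blocks of size $N=n/r^2$, indexed by $(g,b)\in\{1,\dots,r\}^2$.

Let $Y_{g,b}$ be $N^{-1/2}$ times the difference between the action sums of the two halves of block $(g,b)$. These variables are independent. Each has variance at most $1/4$ and fourth central moment below 1. Write $\mu=\mathbb EY$.

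*Linear alarms.* Fix a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. For each row $g$ and net point $v$, raise an alarm if $\langle v,Y_{g,\cdot}\rangle\ge2$.

On the path $\mu=0$, so each alarm has probability at most $1/16$. If $\|\mu_{g,\cdot}\|_2\ge8$, some inner product has mean at least 4, and its alarm has probability at least $15/16$. Feasibility therefore implies $\|\mu\|_2^2\le64r$.

*Variance alarm.* Raise one more alarm if

$$Z:=\bar a(1-\bar a)-r^{-2}\|Y\|_2^2\ge40/r.$$

There are at most $r5^r+1\le n$ alarms in all. Put $w=\frac1n\sum_i(p_i-\bar p)^2$. The average variance of the $Y_{g,b}$ is $\frac1n\sum_ip_i(1-p_i)=\bar p(1-\bar p)-w$. Hence

$$\mathbb EZ=w-\operatorname{Var}\bar a-r^{-2}\|\mu\|_2^2.$$

Expanding $Y$ about $\mu$ shows that $\|Y\|_2^2$ has standard deviation at most $\|\mu\|_2+r$. That of $\bar a(1-\bar a)$ is at most $1/(2\sqrt n)$. When $\|\mu\|_2^2\le64r$, the standard deviation of $Z$ is therefore at most $10/r$.

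On the path $\mathbb EZ\le0$, so this alarm has probability at most $1/16$. In a feasible policy $\mathbb EZ\ge w-65/r$, and Chebyshev's inequality forces $w<145/r$.

Finally, suppose that a successful schedule makes at most $Kn$ changes, for a positive integer $K$. The hybrid of Lemma C.1 has

$$w=\frac1{n^2}\sum_{i<j}(p_i-p_j)^2\ge\frac{\Delta^2}{64}=\frac1{2^{14}K^2}.$$

Thus $K=\Omega(\sqrt r)$, and the number of changes is $\Omega(n\sqrt{\log n})$. ∎
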